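\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs,mathtools}

\newcommand\sysp{\boldsymbol{P}}
\newcommand\sysc{\boldsymbol{C}}
\newcommand\sysq{\boldsymbol{Q}}
\newcommand\syss{\boldsymbol{S}}
\newcommand\sysg{\boldsymbol{G}}
\newcommand\sysh{\boldsymbol{H}}
\newcommand\sysf{\boldsymbol{F}}
\newcommand\sysl{\boldsymbol{L}}
\newcommand\sysi{\boldsymbol{I}}
\newcommand\syse{\boldsymbol{E}}
\newcommand\sysz{\boldsymbol{Z}}
\newcommand\fb{\,\#\,}
\newcommand\lt{\mathcal{L}_2}
\newcommand\lte{\mathcal{L}_{2e}}
\newcommand\RR{\mathbb{R}}
\newcommand\gra{\mathscr{G}}
\newcommand\inc{\mathscr{K}}
\newcommand\beh{\mathscr{B}}
\newcommand\cW{\mathcal{W}}
\newcommand\cV{\mathcal{V}}
\newcommand\cU{\mathcal{U}}
\newcommand\srg{\mathrm{SRG}}
\newcommand\gap{\delta_{\mathrm{I}}}
\newcommand\cl{\operatorname{cl}}
\newcommand\dist{\operatorname{dist}}
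\newcommand\dom{\operatorname{dom}}
\newcommand\diag{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}
\title{Scaled Relative Graph Separation Along Nonlinear Homotopies Does Not Preserve the Nyquist Count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent stability test for unbounded nonlinear systems deforms the plant continuously in the incremental directed gap, while keeping its scaled relative graph (SRG) away from the inverse SRG of the controller. We ask what else such a deformation preserves. Through rational plants it preserves the Nyquist count, that is, the number of unstable closed-loop poles. Through nonlinear plants, only the vanishing of this count survives. Precisely, fix a stable linear controller and understand separation on the Riemann sphere. We prove that two strictly proper rational plants separated from the controller can be joined if and only if their loops are both stable or both unstable. With two or more inputs, the intermediate plants can be smooth, time-invariant and finite-dimensional; with one input, we use periodic plants. The proof also yields stable multivariable systems that have the same closed sets of input-output increments, and hence the same closed SRGs, but different numbers of unstable modes under unity feedback.
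\end{abstract}

\section{Introduction}
The scaled relative graph (SRG) \cite{Ryu:22, Chaffey:23} serves as a Nyquist plot for nonlinear systems, with one notable omission: being a set rather than a curve, it has no encirclements. Their role is taken over by a homotopy, as in the theory of integral quadratic constraints (IQCs) \cite{Megretski:97, Rantzer:97}. One starts from a stable loop and deforms it without letting the SRGs touch \cite{Chaffey:24, Chen:25SRG}. Chen, Khong and Sepulchre \cite{Chen:26} recently brought unbounded plants into this scheme. They admit every deformation that is continuous in the \emph{incremental directed gap}, a variant of the nonlinear gap of \cite{Georgiou:97}, and leave its choice to the user. This raises a basic question. \emph{Which plants can be joined by such a homotopy?} In particular, does the homotopy carry along the number of encirclements that it replaces?

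The linear theory suggests that it does. The winding number condition in Vinnicombe's $\nu$-gap \cite{Vinnicombe:93} extends to time-varying linear systems as a Fredholm index condition \cite{Khong:12}. Brinsmead and Anderson \cite{Brinsmead:01} proved that, for multivariable transfer functions, this condition is equivalent to the existence of a suitable homotopy, and they proposed that characterization as a route to nonlinear systems. For scalar transfer functions they found a further obstruction, a Cauchy index \cite{Brinsmead:02}. These two papers are the closest predecessors of ours. Within SRG theory, encirclements of linear blocks are recorded by the extended SRG \cite{Krebbekx:24}, and unstable closed-loop poles of linear loops are counted by the separation theorem in \cite{Chen:25dom}. The latter paper points out that a similar extension of the nonlinear SRG theorem is nontrivial.

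This paper answers the question for any stable linear controller and any two strictly proper rational plants separated from it on the Riemann sphere. The answer departs sharply from the linear one: a homotopy exists exactly when the two loops are both stable or both unstable. A loop with one unstable pole can thus be deformed into a loop with any positive number of them, while the SRGs stay uniformly apart. For plants with at least two inputs, smooth time-invariant state-space models suffice. The mechanism is that the increments of a nonlinear system can reveal how much energy is stored without revealing the dimension of the space that stores it.

Section~\ref{sec:pre} fixes the terminology. Section~\ref{sec:adm} defines admissible homotopies and recalls the invariants that are already understood. Section~\ref{sec:main} states the classification and illustrates it, and Section~\ref{sec:con} concludes. All proofs are collected in the Appendix.

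\section{Notation and Preliminaries}\label{sec:pre}

\emph{Notation:} The Euclidean norm is $|\cdot|$, matrices carry the induced norm, and $e_1$ is the first coordinate vector. Closure is written $\cl$, and $\bar{\mathbb{C}}=\mathbb{C}\cup\{\infty\}$ is the Riemann sphere. A matrix or transfer function is \emph{antistable} if all its eigenvalues or poles have positive real part. Rational transfer functions are real and proper.

\subsection{Signals, Systems and SRGs}
Let $\lt$ and $\lte$ consist of the square-integrable and the locally square-integrable signals on $[0,\infty)$. The norms of $\lt$ and $\lt[0,T]$ are $\norm{\cdot}$ and $\norm{\cdot}_T$. A \emph{system} is a causal map $\sysp\colon\lte\to\lte$ with $m$ inputs, $m$ outputs and $\sysp0=0$; the zero map is allowed. It is \emph{stable} if it restricts to a Lipschitz map of $\lt$ into itself, and \emph{unstable} otherwise. The Lipschitz constant is $\norm{\sysp}_{\mathrm I}$, or $\norm{\sysp}$ for linear $\sysp$. We call a system \emph{smooth} if it has a time-invariant finite-dimensional realization
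\begin{equation}\label{eq:smooth}
\dot x=f(x,u),\quad y=h(x,u),\quad x(0)=0,
\end{equation}
where $f,h$ are $C^\infty$, globally Lipschitz and zero at the origin.

Put $\gra_e(\sysp)=\{(u,\sysp u)\mid u\in\lte\}$ and $\gra(\sysp)=\gra_e(\sysp)\cap(\lt\times\lt)$. The inputs occurring in $\gra(\sysp)$ form $\dom(\sysp)$. The sets of \emph{increments} of $\sysp$ are
\begin{align*}
\inc(\sysp)&=\{w_1-w_2\mid w_1,w_2\in\gra(\sysp)\},\\
\inc_T(\sysp)&=\{(w_1-w_2)|_{[0,T]}\mid w_1,w_2\in\gra_e(\sysp)\}.
\end{align*}
A nonzero pair $(u,y)\in\lt\times\lt$ determines the points
\begin{equation}\label{eq:z}
z=\frac{\norm{y}}{\norm{u}}e^{\pm j\theta},\qquad \cos\theta=\frac{\langle u,y\rangle}{\norm{u}\norm{y}},
\end{equation}
with $z=0$ if $y=0$ and $z=\infty$ if $u=0$. The nonzero pairs in $\inc(\sysp)$ give $\srg(\sysp)$. Exchanging their two components gives the inverse SRG, $\srg^\dagger(\sysp)$. Using the sets $\inc_T(\sysp)$, $T>0$, instead gives the hard SRG \cite{Chen:25SRG}. We write
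\[
g(\sysp)=\sup\bigl(\{0\}\cup\{|z|\mid z\in\srg(\sysp)\}\bigr).
\]
This radius equals $\norm{\sysp}_{\mathrm I}$ for stable $\sysp$. For rational $\sysp$, stable or not, it equals $\sup_\omega\norm{P(j\omega)}$.

\subsection{The Incremental Directed Gap}
\begin{definition}[\hspace{1sp}\cite{Chen:26}]
The \emph{incremental directed gap} is
\[
\gap(\sysp,\sysq)=\limsup_{T\to\infty}\sup_{\substack{w\in\inc_T(\sysq)\\ w\neq0}}\ \inf_{\substack{v\in\inc_T(\sysp)\\ v\neq0}}\frac{\norm{w-v}_T}{\norm{v}_T}.
\]
\end{definition}
\vspace{1mm}

Three properties are immediate from the definition.
\begin{itemize}
\item[(G1)] $1+\gap(\sysp,\syss)\le(1+\gap(\sysp,\sysq))(1+\gap(\sysq,\syss))$.
\item[(G2)] If $\alpha<1$ and $\dist(w,\inc_T(\sysp))\le\alpha\norm{w}_T$ for all $T>1$ and $w\in\inc_T(\sysq)$, then $\gap(\sysp,\sysq)\le\alpha/(1-\alpha)$.
\item[(G3)] Applying one constant invertible matrix to both extended graphs multiplies $\gap$ by at most its condition number.
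\end{itemize}
By (G1), $\log(1+\gap(\sysp,\sysq))+\log(1+\gap(\sysq,\sysp))$ is an extended pseudometric. A \emph{path} is a family of systems, indexed by a compact interval, that is continuous in this pseudometric. Such continuity is automatically uniform, and it is the continuity required in \cite{Chen:26}. Two paths can be concatenated whenever the end of one has zero gap, in both directions, to the start of the other. By (G2), this holds if the two systems have the same sets $\cl\inc_T$.

\subsection{Feedback Stability}
The loop $\sysp\fb\sysc$ is given by $u_1=d_1+\sysc u_2$ and $u_2=d_2+\sysp u_1$. It is \emph{well-posed} if these equations define a causal map $(d_1,d_2)\mapsto(u_1,u_2)$ on $\lte$, and \emph{stable} if this map is stable.

Let $\sysc$ be stable and linear. The loop is well-posed if there are $n\in\mathbb{N}$ and $\gamma\ge0$ with $\gamma\norm{\sysc}<1$ such that, for $i=0,1,\ldots$,
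\begin{equation}\label{eq:wp}
\norm{\sysp u-\sysp u'}_{(i+1)/n}\le\gamma\norm{u-u'}_{(i+1)/n}
\end{equation}
whenever $u=u'$ on $[0,i/n]$. Indeed, the contraction principle then solves $u_1=d_1+\sysc(d_2+\sysp u_1)$ causally on successive intervals. By Gronwall's inequality, this covers \eqref{eq:smooth} whenever $\norm{\sysc}\sup\norm{\partial h/\partial u}<1$, and in particular all strictly proper rational plants.

\section{Admissible Homotopies}\label{sec:adm}
This section specifies the deformations to be classified. Throughout, the controller $\sysc$ is stable and linear, and it may be time-varying. This is the full class of controllers in \cite[Theorems~2 and~3]{Chen:26}. Indeed, \cite[Assumption~1]{Chen:26} makes $\sysc$ Lipschitz and forces equal input increments to produce equal output increments, so it implies linearity.

\subsection{Definition}
\begin{definition}\label{def:adm}
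A family of plants is \emph{separated from} $\sysc$ if the union of their SRGs and $\srg^\dagger(\sysc)$ have disjoint closures in $\bar{\mathbb{C}}$. An \emph{admissible homotopy} is a path $\sysp_\tau$, $\tau\in[0,1]$, that is separated from $\sysc$ and for which every $\sysp_\tau\fb\sysc$ is well-posed.
\end{definition}

This separation implies the positive Euclidean distance required in \cite{Chen:26}, so the homotopies constructed below qualify there as well. We need the stronger form because contact at infinity can destroy even stability.

\begin{example}
Let $P_\tau(s)=1/(s+1-\tau)$ and $C(s)=-s/(s+1)$. The plants form a path by (G2), since $(u,y)\mapsto(u+(\tau-\nu)y,y)$ maps $\gra_e(\sysp_\tau)$ onto $\gra_e(\sysp_\nu)$. Their SRGs lie in $\mathrm{Re}\,z\ge0$, and $\srg^\dagger(\sysc)$ lies on the line $\mathrm{Re}\,z=-1$. The transfer function from $d_1$ to $u_2$ is
\[
\frac{s+1}{s^2+(3-\tau)s+1-\tau},
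\]
which is stable at $\tau=0$ but not at $\tau=1$. The Euclidean condition in \cite[Theorem~3]{Chen:26} must therefore be strengthened.
\end{example}

\subsection{Known Invariants and Motivation}
For linear $\sysp$, define the \emph{Nyquist count} $\mathrm{n}(\sysp,\sysc)$ as the codimension in $\lt$ of $\{u-\sysc y\mid(u,y)\in\gra(\sysp)\}$. Suppose that $\sysp$ and $\sysc$ are rational and separated, and that $P=NM^{-1}$ is a coprime factorization. Then this subspace is the range of $M-CN$. The count is thus the number of closed-loop poles in the open right half-plane.

\begin{proposition}\label{prop:inv}
Let $\sysp_\tau$ be an admissible homotopy for a stable linear $\sysc$.
\begin{itemize}
\item[(i)] The loops $\sysp_\tau\fb\sysc$ are all stable or all unstable.
\item[(ii)] If every $\sysp_\tau$ is linear and bounded on each $\lt[0,T]$, then $\mathrm{n}(\sysp_\tau,\sysc)$ is independent of $\tau$.
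\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~A.
\end{proof}

We claim no novelty for this proposition. Part (i) is \cite[Theorem~3]{Chen:26} with the separation of Definition~\ref{def:adm}, and part (ii) is the classical stability of the index \cite{Kato:76}. By (ii), linear homotopies distinguish all the counts $0,1,2,\ldots$, even if time variation is allowed. It remains to see how many of these distinctions withstand nonlinearity.

\section{Classification up to Admissible Homotopy}\label{sec:main}
This section first gives the classification, then the construction behind it, and finally an example.

\subsection{Stability Is the Only Invariant of Rational Plants}
\begin{theorem}[Classification]\label{thm:main}
Let $\sysc$ be stable and linear. Let $\sysp_0$ and $\sysp_1$ be strictly proper rational $m\times m$ plants, each separated from $\sysc$. An admissible homotopy from $\sysp_0$ to $\sysp_1$ exists if and only if $\sysp_0\fb\sysc$ and $\sysp_1\fb\sysc$ are both stable or both unstable. In that case it can be chosen as follows.
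\begin{itemize}
\item[(i)] If $m\ge2$, every $\sysp_\tau$ is smooth and is stabilized by some rational controller.
\item[(ii)] If $m=1$, every $\sysp_\tau$ commutes with the unit delay.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~E.
\end{proof}

Consequently, no quantity that is constant along admissible homotopies can extend the Nyquist count to nonlinear plants. On the plants of Theorem~\ref{thm:main}, any such quantity takes at most two values. The homotopy method therefore cannot be turned directly into a nonlinear version of the pole-counting theorem in \cite{Chen:25dom}. Part (i) shows that restricting to smooth, time-invariant and stabilizable plants does not help. The state dimension in (i) may depend on $\tau$.

When the SRGs are confined to a disk, the endpoints may be nonlinear too. The next result covers parallel connections of a rational block and a stable nonlinear block, a structure highlighted in \cite{Chen:26}.

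\begin{theorem}[Plants in a disk]\label{thm:disk}
Let $R>0$. For $i=0,1$, let $\sysp_i=\sysh_i+\sysg_i$, where $\sysh_i$ is rational, $\sysg_i$ is stable and $g(\sysp_i)<R$. A path from $\sysp_0$ to $\sysp_1$ with $\sup_\tau g(\sysp_\tau)<R$ exists if and only if $\sysp_0$ and $\sysp_1$ are both stable or both unstable.
\end{theorem}
\begin{proof}
See Appendix~D.
\end{proof}

\subsection{Different Counts with the Same Increments}
The count changes at a point of the path where two different systems are indistinguishable by their increments.

\begin{theorem}[Incremental twins]\label{thm:twins}
Let $m\ge2$ and $\eta\in(0,1)$. There are stable smooth systems $\syss_1,\ldots,\syss_m$ with the following properties.
\begin{itemize}
\item[(i)] $\syss_k$ has $k$ states. Near $(x,u)=0$ it coincides with a minimal realization of $-\frac{2}{s+1}\diag(I_k,0)$. Hence the linearization of $\syss_k\fb(-\sysi)$ at the origin has exactly $k$ unstable poles.
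\item[(ii)] The sets $\cl\inc(\syss_k)$ and $\cl\inc_T(\syss_k)$, $T>0$, do not depend on $k$.
\item[(iii)] $\syss_k$ is joined to its linearization by a path of stable smooth systems whose SRGs lie in the annulus $1-\eta\le|z+1|\le1+\eta$. This path is an admissible homotopy for $\sysc=-\sysi$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~C.
\end{proof}

By (ii), these systems have zero mutual gap and the same closed soft and hard SRGs. They also satisfy the same nonstrict incremental IQCs with bounded multipliers, static or dynamic. The number of unstable closed-loop modes is thus not a function of all these data together. This does not conflict with dominance theory \cite{Forni:19}, whose certificates prescribe the inertia of a storage function on the state space.

\subsection{Illustrative Example}
Let $\beta(s)=(s-1)/(s+1)$, $m=2$ and $\sysc=-\sysi$, and take
\[
P_0=\diag(\beta,1)-I,\qquad P_1=\diag(\beta,\beta)-I.
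\]
Both plants are stable, with SRGs on the circle $|z+1|=1$. The Nyquist curves of $\det(I+P_0)=\beta$ and $\det(I+P_1)=\beta^2$ wind once and twice around the origin. Proposition~\ref{prop:inv}(ii) rules out an admissible homotopy through rational plants. Yet Theorem~\ref{thm:twins} joins them through stable smooth plants whose SRGs stay as close to that circle as we please.

To see the reason, realize both plants as
\[
\dot x=-x+V^\top u,\qquad y=-2Vx,
\]
where $V$ has one or two orthonormal columns. If $V$ is allowed to vary freely in time, then
\[
|y|=2|x|,\qquad 2\tfrac{d}{dt}|x|^2=|u|^2-|u+y|^2 .
\]
These relations involve the state only through its length. A nonlinearity that changes very slowly with the signal amplitude lets the increments behave as if $V$ were free. The homotopy gradually introduces this freedom for $P_0$, exchanges the scalar state for a planar one, and then withdraws the freedom to arrive at $P_1$.

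For $m=1$ and $C=-1$, Theorem~\ref{thm:main} likewise joins all the plants $\beta^k-1$, $k\ge1$, to one another, and none of them to $0$.

\section{Conclusion}\label{sec:con}
For a stable linear controller, we classified the strictly proper rational plants separated from it up to admissible homotopy. Nonlinear deformations merge all positive Nyquist counts into one class, so stability is a complete invariant. We do not know whether time-invariant intermediate plants suffice when $m=1$. Our paths are continuous in the gap of \cite{Chen:26}, which compares increments without regard to the trajectories they come from. We make no claim about the non-incremental gap of \cite{Georgiou:97}.

\appendix
We first prove Proposition~\ref{prop:inv} and a lemma on maps with prescribed secants. Theorems~\ref{thm:twins}, \ref{thm:disk} and \ref{thm:main} then follow in that order.

\subsection{Proof of Proposition~\ref{prop:inv}}
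For $w=(u,y)\neq0$ and $z$ as in \eqref{eq:z}, put
\[
\kappa(w)=\frac{(\norm{y}^2-\norm{u}^2,\ 2\langle u,y\rangle)}{\norm{w}^2}=\frac{(|z|^2-1,\ 2\,\mathrm{Re}\,z)}{|z|^2+1}.
\]
The last expression is continuous on $\bar{\mathbb{C}}$ and determines $z$ up to conjugation. Separation therefore means that the $\kappa$-images of the plant increments and of the pairs $(\sysc y,y)$ are a positive distance apart. The component of $\kappa(w)$ along any unit vector of $\RR^2$ is a quadratic form of norm one evaluated at $w/\norm{w}$. Hence
\[
|\kappa(w)-\kappa(v)|\le4\norm{w-v}/\norm{w}.
\]
Let $\syse w=u-\sysc y$ and $c=1+\norm{\sysc}$, so that $\norm{\syse}\le c$. Taking $v=(\sysc y,y)$, we find $\sigma\in(0,1]$ such that
\begin{equation}\label{eq:soft}
\norm{\syse w}\ge\sigma\norm{w},\qquad w\in\inc(\sysp_\tau),\ \tau\in[0,1].
\end{equation}
The case $y=0$ is trivial.

(i) Suppose that $\sysp_\tau\fb\sysc$ is stable. Each $w\in\gra_e(\sysp_\tau)$ is the plant's response to $(d_1,d_2)=(\syse w,0)$. Truncating this input at $T$ gives an element of $\gra(\sysp_\tau)$ that agrees with $w$ on $[0,T]$. Applying \eqref{eq:soft} to differences of such elements yields $\norm{\syse v}_T\ge\sigma\norm{v}_T$ on $\inc_T(\sysp_\tau)$.

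Now let $\gap(\sysp_\tau,\sysp_\nu)<\alpha\coloneqq\sigma/(2c)$. For large $T$, every $w\in\inc_T(\sysp_\nu)$ satisfies $\norm{w-v}_T\le\alpha\norm{v}_T$ for some $v\in\inc_T(\sysp_\tau)$. Thus
\[
\norm{\syse w}_T\ge(\sigma-c\alpha)\norm{v}_T\ge\frac{\sigma}{2(1+\alpha)}\norm{w}_T.
\]
In the loop, $\syse(u_1,\sysp_\nu u_1)=d_1+\sysc d_2$. Letting $T\to\infty$ shows that $\sysp_\nu\fb\sysc$ is stable. Since $\alpha$ is independent of $\tau$, finitely many such steps cover $[0,1]$.

(ii) The graphs are closed subspaces, and by \eqref{eq:soft} so are $X_\tau=\syse\gra(\sysp_\tau)$. Let $\gap(\sysp_\tau,\sysp_\nu)<\alpha\le1/2$ and $w\in\gra(\sysp_\nu)$. For large $T$, choose $v^T\in\inc_T(\sysp_\tau)$ with $\norm{w-v^T}_T\le2\alpha\norm{w}$, and extend it by zero. Let $v$ be a weak limit along a sequence $T\to\infty$. Each $\inc_{T'}(\sysp_\tau)$ is weakly closed, so $v\in\gra(\sysp_\tau)$, and $\norm{w-v}\le2\alpha\norm{w}$. Therefore
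\[
\dist(\syse w,X_\tau)\le(2\alpha c/\sigma)\norm{\syse w}.
\]
The same argument applies with $\tau$ and $\nu$ exchanged. For $\nu$ near $\tau$, the orthogonal projections onto $X_\tau$ and $X_\nu$ thus differ by less than one in norm. Their kernels then have equal dimension \cite{Kato:76}. \hspace*{\fill}~\QED

\subsection{Maps with Prescribed Secants}
Global linearization \cite{Boyd:94} embeds the increments of a nonlinear system in a linear differential inclusion. The next lemma will let us fill the inclusion. Its device, a matrix varying slowly with $\log|\xi|$, is familiar from John's spiral map \cite{John:61}.

\begin{lemma}\label{lem:secant}
Let $\cW$ be a bounded, connected, open set of real matrices of a fixed size, and let $W_0\in\cW$. There are a countable dense set $\cW'\subset\cW$ and a $C^\infty$ map $\Phi$, with $\Phi(\xi)=W_0\xi$ for $|\xi|\le1$, such that:
\begin{itemize}
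\item[(a)] $\Phi(\xi)-\Phi(\zeta)=M(\xi,\zeta)(\xi-\zeta)$ for a Borel function $M$ with values in $\cW$;
\item[(b)] for each $W\in\cW'$, we have $\Phi(\xi)=W\xi$ on shells $a\le|\xi|\le b$ with $a$ and $b/a$ both arbitrarily large.
\end{itemize}
\end{lemma}
\begin{proof}
Choose a countable dense $\cW'$ containing $W_0$, and a sequence $W_0,W_1,\ldots$ in $\cW'$ that visits each element infinitely often. Join $W_i$ to $W_{i+1}$ by a smooth curve $\Gamma_i$ in $\cW$ that is constant near its ends. Let $\alpha_i>0$ be the distance from $\Gamma_i$ to the complement of $\cW$, and let $D$ be the diameter of $\cW$.

Starting from $a_0=0$ and $b_0=1$, we define a matrix function $W(r)$. It equals $W_i$ on $[a_i,b_i]$. On $[b_i,a_{i+1}]$ it traverses $\Gamma_i$, with the curve parameter affine in $\log r$. Take $a_{i+1}$ so large that $r\norm{dW/dr}\le\alpha_i/2$ there, and set
\[
b_{i+1}=(i+2+2D/\alpha_{i+1})\,a_{i+1}.
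\]
The map $\Phi(\xi)=W(|\xi|)\xi$ is smooth and satisfies (b).

Let $r\in[b_i,b_{i+1}]$, so that $W(r)\in\Gamma_i$. For $0<s\le r$,
\begin{equation}\label{eq:slow}
s\norm{W(r)-W(s)}\le\tfrac12\alpha_i(r-s).
\end{equation}
For $s\ge a_i$ this follows from $s\log(r/s)\le r-s$. For $s<a_i$ the left side is at most $a_iD\le\frac12\alpha_i(b_i-a_i)$.

Given $\xi\neq\zeta$, order them so that $r=|\xi|\ge s=|\zeta|$, and put
\[
M(\xi,\zeta)=W(r)+\frac{(W(r)-W(s))\,\zeta\,(\xi-\zeta)^\top}{|\xi-\zeta|^2}.
\]
The second term vanishes if $r\le1$ or $s=0$. Otherwise its norm is at most $\alpha_i/2$, by \eqref{eq:slow} and $|\xi-\zeta|\ge r-s$. With $M(\xi,\xi)=W_0$, this proves (a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:twins}}
Fix $0<\varepsilon\le\min\{1/100,\eta/27\}$. Let $\cV_k$ be the set of $m\times k$ matrices with orthonormal columns, with determinant one if $k=m$. Since $m\ge2$, this is a compact connected manifold, and every unit vector is the first column of one of its elements. Let $\cW_k$ be the open $\varepsilon$-neighborhood of the set of matrices
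\[
\Theta(V)=\begin{bmatrix}-I_k&V^\top\\-2V&0\end{bmatrix},\qquad V\in\cV_k.
\]
For $\cW\subset\cW_k$, let $\beh_T(\cW)$ be the closure in $\lt[0,T]$ of the set of pairs $(u,y)$ satisfying
\begin{equation}\label{eq:ldi}
\begin{bmatrix}\dot x\\y\end{bmatrix}=W(t)\begin{bmatrix}x\\u\end{bmatrix},\qquad x(0)=0,
\end{equation}
for some measurable $W(t)\in\cW$. Solutions depend continuously on $u$, and on $W$ under bounded almost everywhere convergence. Hence step inputs, together with step functions $W$ valued in any dense subset of $\cW$, generate a dense subset of $\beh_T(\cW)$.

Equation \eqref{eq:ldi} can be rewritten as
\begin{equation}\label{eq:pq}
\dot x=-x+V^\top u+p,\qquad y=-2Vx+q,
\end{equation}
with measurable $V(t)\in\cV_k$ and $|(p,q)|\le\varepsilon'|(x,u)|$. Here $\varepsilon'\le\varepsilon$. For a step function $W$, we may take $V$ to be a step function and $\varepsilon'<\varepsilon$. Conversely, \eqref{eq:pq} with $\varepsilon'<\varepsilon$ gives \eqref{eq:ldi} with $W(t)\in\cW_k$, by adding a matrix of rank at most one to $\Theta(V(t))$.

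\emph{Step 1: Estimates.} From \eqref{eq:pq}, $\norm{x}_T\le\norm{u}_T+\norm{p}_T$. It follows that $\norm{x}_T\le2\norm{u}_T$ and $\norm{(p,q)}_T\le3\varepsilon\norm{u}_T$, and hence $\norm{y}_T\le5\norm{u}_T$. If $u\in\lt$, then $x,\dot x\in\lt$ and $\langle x,\dot x\rangle=0$, which gives
\[
\norm{u-2Vx}^2=\norm{u}^2+4\langle x,p\rangle .
\]
Since $4|\langle x,p\rangle|\le24\varepsilon\norm{u}^2$, we obtain
\begin{equation}\label{eq:annulus}
\bigl|\,\norm{u+y}-\norm{u}\,\bigr|\le27\varepsilon\norm{u}.
\end{equation}

Next, drive \eqref{eq:ldi} by the same input with coefficients $W,\tilde W\in\cW_k$ such that $\norm{W(t)-\tilde W(t)}\le\alpha$. The difference of the solutions obeys \eqref{eq:ldi} with zero input and an additive forcing of norm at most $3\alpha\norm{u}_T$. Hence $\norm{x-\tilde x}_T\le3\alpha\norm{u}_T/(1-\varepsilon)$, and
\begin{equation}\label{eq:sens}
\norm{y-\tilde y}_T\le10\alpha\norm{u}_T.
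\end{equation}

\emph{Step 2: $\beh_T(\cW_k)=\beh_T(\cW_1)$.} Take a solution of \eqref{eq:pq} with $k$ states and $\varepsilon'<\varepsilon$. Write $x=rn$ with $r=|x|$ and $|n|=1$, setting $n=e_1$ where $x=0$. Both $\dot r$ and $\dot x$ vanish almost everywhere on that set, so $\dot r=n^\top\dot x$ almost everywhere. With the unit vector $v=Vn$,
\[
\dot r=-r+v^\top u+n^\top p,\qquad y=-2vr+q.
\]
This is \eqref{eq:pq} with one state, which proves one inclusion.

For the other, take a solution $(r,u,y)$ of \eqref{eq:ldi} with one state and with step functions $W$ and $u$. On each piece, $\dot r=ar+b^\top u$ with constants $a$ and $b\neq0$. By density we may assume $b^\top u\neq0$ on each piece. Then $r$ has finitely many zeros in $[0,T]$. Write the solution as
\[
\dot r=-r+v^\top u+p,\qquad y=-2vr+q,
\]
as in \eqref{eq:pq}. Choose a step function $U(t)\in\cV_k$ with $Ue_1=v$, and put $\zeta=U^\top u$. On each maximal interval where $r\neq0$, solve
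\[
\dot O=O\,(\zeta e_1^\top-e_1\zeta^\top)/r,
\]
with $O=I$ at one interior point. Then $O(t)\in SO(k)$. Put $x=rOe_1$ and $V=UO^\top\in\cV_k$. Since $e_1^\top\zeta=v^\top u$,
\[
\dot x=O\bigl(\dot re_1+\zeta-(v^\top u)e_1\bigr)=-x+V^\top u+pOe_1 .
\]
Moreover, $Vx=vr$ and $|x|=|r|$. The derivative $\dot x$ is bounded, and $x$ tends to zero at the zeros of $r$. Thus $x$ extends to an absolutely continuous function on $[0,T]$ with $x(0)=0$. It realizes $(u,y)$ in the form \eqref{eq:pq} with $k$ states and the same $\varepsilon'$.

\emph{Step 3: Realization.} Let $W_0=\Theta(V_0)$, where $V_0$ consists of the first $k$ columns of $I_m$. Let $\cW\subset\cW_k$ be open and connected with $W_0\in\cW$. With $\Phi$ from Lemma~\ref{lem:secant}, define the smooth system $\syss$ by $(\dot x,y)=\Phi(x,u)$. We claim that
\begin{equation}\label{eq:real}
\cl\inc_T(\syss)=\beh_T(\cW).
\end{equation}
By Lemma~\ref{lem:secant}(a), the increments of $\syss$ solve \eqref{eq:ldi}. This gives one inclusion. It also shows that $\syss$ is stable, and that its output map satisfies $\norm{\partial h/\partial u}\le\varepsilon$.

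Conversely, let $\xi=(x,u)$ solve \eqref{eq:ldi}, where $u$ and $W\in\cW'$ are constant on the pieces $[t_i,t_{i+1})$ of a finite partition. Let $D=\sup_{[0,T]}|\xi|$. We build a second solution $\bar\xi=(\bar x,\bar u)$ with the same $W$, piece by piece. On $[t_i,t_{i+1})$, choose
\[
a\ge\max\{1,D,|\bar x(t_i)|\}
\]
such that $\Phi$ agrees with the current value of $W$ on the shell with radii $a$ and $7a$. Take $\bar u$ constant with $|\bar u|=2a$. Since
\[
\tfrac{d}{dt}|\bar x|\le-(1-\varepsilon)|\bar x|+(1+\varepsilon)|\bar u|,
\]
we have $|\bar x|\le4a$, and so $2a\le|\bar\xi|\le6a$. Both $\bar\xi$ and $\bar\xi+\xi$ therefore stay in the shell and are trajectories of $\syss$. Their difference is $\xi$, which proves \eqref{eq:real}.

\emph{Step 4: The paths.} For $\rho>0$, let $\cW_k^\rho$ consist of the matrices reached from $W_0$ by a curve in $\cW_k$ of length less than $\rho$. This set is open and connected. Put $\cW_k^0=\{W_0\}$. Shortening curves shows that the Hausdorff distance between $\cW_k^\rho$ and $\cW_k^{\rho'}$ is at most $|\rho-\rho'|$. Since each $\cV_k$ is a compact connected manifold, there is a finite $\rho_*$ with $\cW_k^{\rho_*}=\cW_k$ for all $k$.

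Let $\syss_k^\rho$ be the system of Step~3 for $\cW_k^\rho$, and let $\syss_k^0$ be the linear system given by $W_0$. By \eqref{eq:sens} applied to step functions, \eqref{eq:real} and (G2), the family $\syss_k^\rho$, $\rho\in[0,\rho_*]$, is a path. Set $\syss_k=\syss_k^{\rho_*}$.

Near the origin, $\syss_k$ is given by $W_0$, and the feedback $u=-y$ yields $\dot x=x$. This proves (i). Since $|z+1|=\norm{u+y}/\norm{u}$ in \eqref{eq:z}, the annulus in (iii) follows from \eqref{eq:annulus}. The loops with $-\sysi$ are well-posed because $\varepsilon<1$. Step~2 and \eqref{eq:real} give the finite-horizon part of (ii).

Finally, let $w\in\inc(\syss_k)$, $1\le l\le m$ and $\alpha>0$. Choose $T>1$ so that $w$ has norm less than $\alpha$ on $[T-1,\infty)$. Choose two trajectories of $\syss_l$ whose difference is within $\alpha$ of $w$ on $[0,T]$. By \eqref{eq:pq}, this difference $(x,u,y)$ satisfies $|x|\le|y|+|u|$. So $x$ and $\dot x$ have norm $O(\alpha)$ on $[T-1,T]$, whence $|x(T)|=O(\alpha)$, with absolute constants. Continue both inputs by zero after $T$. Then $|x|$ decays at rate at least $1-\varepsilon$, and we obtain an element of $\inc(\syss_l)$ within $O(\alpha)$ of $w$. This completes (ii). \hspace*{\fill}~\QED

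\subsection{Proof of Theorem~\ref{thm:disk}}
We use lifting \cite{ChenFrancis:95}: a signal $u$ is identified with the sequence $u_n=u(n+\cdot)\in\mathcal{H}\coloneqq\lt[0,1]$. Consider
\begin{equation}\label{eq:lift}
x_{n+1}=\mathsf{A}x_n+\mathsf{B}_nu_n,\qquad y_n=\mathsf{C}_nx_n+\mathsf{D}u_n,
\end{equation}
where $x_n\in\RR^k$, $x_0=0$ and $\mathsf{D}$ is causal. We call \eqref{eq:lift} \emph{$c$-regular} if each $\mathsf{B}_n$ has a right inverse, each $\mathsf{C}_n$ has a left inverse, and these inverses and all coefficients have norm at most $c$.

\begin{lemma}\label{lem:lift}
(a) Let the coefficients of two $c$-regular systems differ by at most $\alpha$ in norm, and let $T>1$. Every trajectory $w$ of the first is matched by a trajectory $w'$ of the second with $\norm{w-w'}_T\le c_1\alpha\norm{w}_T$, where $c_1$ depends only on $c$.

(b) If $\mathsf{A}$ has no eigenvalue on the unit circle, a $c$-regular system has $g\le c+c^2\max_{|z|=1}\norm{(zI-\mathsf{A})^{-1}}$.
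\end{lemma}
\begin{proof}
We have $|x_i|\le c\norm{y_i}+c^2\norm{u_i}$ for every $i$. The state of an $\lt$ trajectory is thus square-summable, and Parseval's identity gives (b).

For (a), let $n=\lceil T\rceil-1\ge1$. Use the above bound for $i<n$, together with $|x_n|\le c|x_{n-1}|+c\norm{u_{n-1}}$. This gives $\sum_{i\le n}|x_i|^2\le c_2\norm{w}_T^2$, where $c_2$ depends only on $c$. Put $u_i'=u_i$ for $i\ge n$. For $i<n$, put
\[
u_i'=u_i+(\mathsf{B}_i')^{+}\bigl((\mathsf{A}-\mathsf{A}')x_i+(\mathsf{B}_i-\mathsf{B}_i')u_i\bigr),
\]
where $(\mathsf{B}_i')^+$ is the right inverse. For $i\le n$ we then have $x_i'=x_i$ and
\[
y_i'-y_i=(\mathsf{C}_i'-\mathsf{C}_i)x_i+(\mathsf{D}'-\mathsf{D})u_i+\mathsf{D}'(u_i'-u_i).
\]
Summing squares proves (a), with causality of $\mathsf{D}'-\mathsf{D}$ used on the last interval $[n,T]$.
\end{proof}

\emph{Proof of Theorem~\ref{thm:disk}:} Necessity is Proposition~\ref{prop:inv}(i) with $\sysc=0$. If both plants are stable, take $(1-\tau)\sysp_0+\tau\sysp_1$. Suppose from now on that both are unstable. Call a path \emph{bounded} if $g$ is bounded along it.

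\emph{Step 1: Reduction.} It suffices to find a bounded path $\sysp_\tau$. Indeed, choose $0<\mu\le\min\{1,R\}$ with $\mu\sup_\tau g(\sysp_\tau)<R$. Scale $\sysp_0$ down to $\mu\sysp_0$, follow $\mu\sysp_\tau$, and scale back up to $\sysp_1$. By (G2) and (G3), this is a path with the required bound.

Since $g(\sysh_i)\le g(\sysp_i)+\norm{\sysg_i}_{\mathrm I}<\infty$, the system $\sysh_i$ has no poles on the imaginary axis. Move its stable part and its feedthrough into $\sysg_i$. Then $\sysh_i$ is strictly proper and antistable, of some order $k_i\ge1$. By (G2), $\sysh_i+\lambda\sysg_i$, $\lambda\in[0,1]$, is a bounded path. It remains to join $\sysh_0$ to $\sysh_1$.

A minimal antistable triple $(A,B,C)$ lifts to \eqref{eq:lift} with constant coefficients that depend continuously on the triple. Here $\mathsf{A}=e^A$, $\mathsf{B}$ is onto, $\mathsf{C}$ is injective, and $\mathsf{D}$ is a Volterra operator with bounded kernel. By Lemma~\ref{lem:lift} and compactness, every norm-continuous curve of coefficients with these properties and with $A$ antistable gives a bounded path.

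\emph{Step 2: The case $m\ge2$.} We first recall why the minimal antistable triples of order $k$ form a path-connected set. The antistable matrices form an open set that is star-shaped about $I$. If $(A,B)$ is uncontrollable, the range of $B$ lies in an $A$-invariant subspace of some dimension $l<k$. Counting the parameters of this subspace, of $A$ and of $B$, such pairs form a set of dimension at most
\[
l(k-l)+\bigl(k^2-l(k-l)\bigr)+lm=k^2+lm .
\]
Its codimension is at least $(k-l)m\ge2$. The same holds for unobservable pairs. Removing a closed semialgebraic set of codimension at least two from a connected open set leaves it path-connected.

It now suffices to join, for each $\ell\ge0$, one strictly proper antistable plant of order $\ell+1$ to one of order $\ell+2$. Let $L=\diag(\beta^\ell,1,\ldots,1)$, where $\beta(s)=(s-1)/(s+1)$. For $k=1,2$, use the systems of Appendix~C to define
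\[
\sysf_k^\rho=(\sysi+\syss_k^\rho)\sysl-\sysi .
\]
The increments of $\sysf_k^\rho$ are the pairs $(d,\sysl d-d+y)$ with $(\sysl d,y)$ an increment of $\syss_k^\rho$. The operator $\sysl$ is an isometry on $\lt$ and an invertible contraction on each $\lt[0,T]$. Since \eqref{eq:sens} compares trajectories with the same input, $\sysf_k^\rho$ is a path. The systems $\sysf_1^{\rho_*}$ and $\sysf_2^{\rho_*}$ have the same sets $\cl\inc_T$, so the two paths can be concatenated, the second one reversed.

Each $\sysf_k^\rho$ is smooth, with an output map $h(x,d)$ satisfying $\norm{\partial h/\partial d}\le\varepsilon$. The equation $u=d+h(x,d)$ thus defines $d$ as a smooth, globally Lipschitz function of $(x,u)$. Hence
\[
\sysq_k^\rho=(\sysi+\sysf_k^\rho)^{-1}-\sysi
\]
is a smooth system, whose output map has input derivative of norm at most $\varepsilon/(1-\varepsilon)<1$. Its graph is the image of that of $\sysf_k^\rho$ under $(d,y)\mapsto(d+y,-y)$. By (G3) we obtain a path from $\sysq_1^0$ to $\sysq_2^0$. By \eqref{eq:annulus}, $g\le1+(1-27\varepsilon)^{-1}\le3$ along it. The endpoints are
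\[
\diag(\beta^{-\ell-1},1,I_{m-2})-I,\quad \diag(\beta^{-\ell-1},\beta^{-1},I_{m-2})-I.
\]
They are strictly proper and antistable, of orders $\ell+1$ and $\ell+2$.

\emph{Step 3: The case $m=1$.} Fix $N>\max\{k_0,k_1\}$ and a linear isometry $J\colon\RR^N\to\mathcal{H}$. For $k<N$, let $\cU_k$ be the open set of $N\times k$ matrices with all singular values in $(1,2)$, and fix $U_*\in\cU_k$. By the polar decomposition and connectedness of the Stiefel manifold, every point of $\cU_k$ is joined to $U_*$ within $\cU_k$ by a curve of uniformly bounded length. Define $\cU_k^\rho$ as in Step~4 of Appendix~C. Thus $\cU_k^0=\{U_*\}$, and $\cU_k^\rho=\cU_k$ for large $\rho$.

Lemma~\ref{lem:secant}, applied to $\cU_k^\rho$ and to its transpose, gives maps $\psi\colon\RR^k\to\RR^N$ and $\phi\colon\RR^N\to\RR^k$. For $\rho=0$, take $\psi=U_*$ and $\phi=U_*^\top$. Define the causal system $\sysz_k^\rho$ by
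\[
x_{n+1}=2x_n+\phi(J^*u_n),\quad y_n=J\psi(x_n),\quad x_0=0.
\]

The plant $\sysh_i$ is joined to $\sysz_{k_i}^0$ by a bounded path, as in Step~1. To see this, scale $\mathsf{D}$ to zero and move $A$ linearly to $(\log2)I$. Then move $\mathsf{B}^*$ and $\mathsf{C}$ to $JU_*$ through injective maps, which is possible because $\dim\mathcal{H}>k_i$.

The increments of $\sysz_k^\rho$ solve the $2$-regular system
\begin{equation}\label{eq:sd}
x_{n+1}=2x_n+U_n^\top J^*u_n,\qquad y_n=J\tilde U_nx_n,
\end{equation}
for some $U_n,\tilde U_n\in\cU_k^\rho$. Conversely, let $\rho>0$ and take a solution of \eqref{eq:sd} with coefficients in the dense sets of Lemma~\ref{lem:secant}. Let $D$ bound $|x_n|$ and $|J^*u_n|$ for $n\le T+1$. Start from $\bar x_0=0$. Given $\bar x_n$, choose $\bar x_{n+1}$ so that $\psi$ agrees with $\tilde U_{n+1}$ on the closed ball of radius $D$ about it. The solutions $\zeta_n$ of
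\[
U_n^\top\zeta_n=\bar x_{n+1}-2\bar x_n
\]
form an affine space of positive dimension, so their norms fill a half-line. We can thus choose $\zeta_n$ so that $\phi$ agrees with $U_n^\top$ on the closed ball of radius $D$ about it. With $\bar u_n=J\zeta_n$, the inputs $\bar u+u$ and $\bar u$ produce the given solution as their increment on $[0,T]$.

Hence $\cl\inc_T(\sysz_k^\rho)$ is the closure of the set of pairs $(u,y)$ solving \eqref{eq:sd}. By Lemma~\ref{lem:lift} and (G2), $\sysz_k^\rho$ is a bounded path.

It remains to show that this closure is independent of $k<N$ once $\cU_k^\rho=\cU_k$. In the closure, singular values in $[1,2]$ are allowed. Given a solution of \eqref{eq:sd}, put $r_n=|x_n|$, $\zeta_n=J^*u_n$ and $\chi_n=\tilde U_nx_n$. Then
\[
|r_{n+1}-2r_n|\le2|\zeta_n|,\qquad r_n\le|\chi_n|\le2r_n .
\]
Let $1\le l<N$. Choose a unit vector $v\in\RR^N$ with $2v^\top\zeta_n=r_{n+1}-2r_n$. Append $l-1$ orthonormal columns orthogonal to both $v$ and $\zeta_n$, and multiply by two to obtain a new $U_n$. For the new $\tilde U_n$, take $\chi_n/r_n$ as first column, or any unit vector if $r_n=0$, and append $l-1$ orthonormal columns orthogonal to it. The states $r_ne_1\in\RR^l$ then solve \eqref{eq:sd} with the same $(u,y)$. The paths for $k_0$ and $k_1$ can therefore be concatenated. \hspace*{\fill}~\QED

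\subsection{Proof of Theorem~\ref{thm:main}}
Necessity is Proposition~\ref{prop:inv}(i). For sufficiency, put $R=1/(1+\norm{\sysc})$. We move both plants into the disk of radius $R$ and apply Theorem~\ref{thm:disk}.

\emph{Step 1: A separating circle.} Let $\sysp$ be either endpoint. Brickman's theorem \cite{Brickman:61} states that the joint range of two real quadratic forms on the unit sphere of $\RR^n$, $n\ge3$, is convex. Applied to three-dimensional subspaces, it shows that $\kappa$ maps the nonzero vectors of any infinite-dimensional subspace onto a convex set. This is the real form of the hyperbolic convexity in \cite{Pates:21}.

The $\kappa$-images of $\gra(\sysp)$ and of $\{(\sysc y,y)\mid y\in\lt\}$ thus have disjoint compact convex closures, and a line separates them strictly. We obtain $\alpha>0$ and a quadratic form
\[
\pi(u,y)=a_1\norm{u}^2+2a_2\langle u,y\rangle+a_3\norm{y}^2
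\]
such that $\pi(w)\ge\alpha\norm{w}^2$ on $\gra(\sysp)$ and $\pi(w)\le-\alpha\norm{w}^2$ for all $w=(\sysc y,y)$.

Since $\sysp$ is strictly proper, high-frequency inputs to its coprime factors give elements of $\gra(\sysp)$ with $\norm{y}/\norm{u}\to0$. Hence $a_1>0$. After rescaling $\pi$ and $\alpha$, we may write
\[
\pi(u,y)=\norm{u-cy}^2-r^2\norm{y}^2,\qquad c\in\RR,\ r>0.
\]
The last coefficient is negative because $\pi$ takes negative values.

\emph{Step 2: Contraction into the disk.} For $\lambda\in(0,1]$, define
\[
P^\lambda=\lambda P\bigl(I-(1-\lambda)cP\bigr)^{-1}.
\]
This plant is strictly proper and rational, and $P^1=P$. Its graph and extended graph are the images of those of $\sysp$ under the invertible map
\[
(u,y)\mapsto(u^\lambda,y^\lambda)=(u-(1-\lambda)cy,\ \lambda y).
\]
By (G2), $\sysp^\lambda$ is a path on each interval $[\lambda_0,1]$ with $\lambda_0>0$. Since $u^\lambda-cy^\lambda=u-cy$, we have
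\[
r\norm{y^\lambda}\le\lambda\norm{u^\lambda-cy^\lambda}\quad\text{on }\gra(\sysp^\lambda).
\]
In particular, $\pi\ge0$ on these graphs. As $\pi(w)/\norm{w}^2$ is an affine function of $\kappa(w)$, the path is separated from $\sysc$, and so it is admissible. Moreover, $g(\sysp^\lambda)\le\lambda/(r-\lambda|c|)<R$ for small $\lambda$. By Proposition~\ref{prop:inv}(i), we may therefore assume that $g(\sysp_i)<R$ for $i=0,1$.

\emph{Step 3: Loop stability equals plant stability.} Let $\sysp$ be strictly proper and rational with $g(\sysp)<R$. If $\sysp$ is stable, the small-gain theorem shows that $\sysp\fb\sysc$ is stable. Conversely, let the loop be stable, and let $d\in\lt$ be orthogonal to $\dom(\sysp)$. The response to $(d,0)$ gives $u\in\dom(\sysp)$ with $u-\sysc\sysp u=d$. Then
\[
0=\langle d,u\rangle\ge(1-R\norm{\sysc})\norm{u}^2,
\]
so $u=0$ and $d=0$. Thus $\dom(\sysp)$ is dense. It is also closed, because $\gra(\sysp)$ is closed and $g(\sysp)<\infty$. Hence $\sysp$ is stable.

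\emph{Step 4: Conclusion.} By Step~3, the plants $\sysp_0$ and $\sysp_1$ are both stable or both unstable. Take the path constructed for Theorem~\ref{thm:disk}. It is separated from $\sysc$, since its SRGs lie in $|z|\le R$, whereas $|z|\ge1/\norm{\sysc}>R$ on $\srg^\dagger(\sysc)$.

If $m\ge2$, each plant on this path is either strictly proper and rational, or equal to $\mu\sysq_k^\rho$ with $\mu\le R$. Both kinds are smooth and satisfy \eqref{eq:wp}. Rational plants admit rational stabilizing controllers. The plant $\mu\sysq_k^\rho$ is stabilized by $-\sysi/\mu$, since that loop gives $u_1=(\sysi+\sysf_k^\rho)(d_1-d_2/\mu)$ and $u_2=\mu(d_1-u_1)$.

If $m=1$, the only other plants are multiples of $\sysz_k^\rho$ or of constant-coefficient systems \eqref{eq:lift}. They commute with the unit delay. Within each interval $[n,n+1]$, their output depends on the input in that interval at most through a fixed Volterra operator with bounded kernel, so \eqref{eq:wp} holds again. In both cases the homotopy is admissible. \hspace*{\fill}~\QED

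\end{document}
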